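# The Memory Cost of Binary 1/f Noise: Spectral bounds on excess entropy and the role of critical renewal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power spectrum and the past–future mutual information (excess entropy) often disagree about whether a process has long memory. We ask how much excess entropy a given spectrum forces. For every stationary process with values in $[0,1]$, we show that the excess entropy is at least $\sum_k p_k\log(1/p_k)$, up to a logarithmic correction, where $p_k$ is the power in the $k$th frequency octave. For completely monotone autocorrelations, a binary renewal process meets this bound to within a factor of four at leading order. We then consider standard $1/f$ noise, a log-uniform mixture of relaxation times between $1$ and $L$. Among binary processes with this spectrum and mean $x$, the least excess entropy is $\min(x,1-x)\log\log L+O(\log\log\log L)$. A renewal process with the critical interevent tail exponent $\alpha=1$ attains it to that accuracy. Moreover, every asymptotically optimal family contains nearly constant stretches whose lengths follow the critical law on a logarithmic scale, up to bounded factors. A weaker spectral bound holds for unbounded processes with a finite moment of order above two.

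## I. Introduction

Slow fluctuations in a time series are usually reported through its power spectrum. Its memory, in the sense of information carried from past to future, is measured by the excess entropy [1, 2]. For Gaussian processes the spectrum determines the excess entropy [3, 4], and power-law long-range dependence makes it infinite [5, 6]. Outside the Gaussian class the relation is much looser. A flat spectrum, for example, can conceal elaborate structure [7].

Marzen and Crutchfield [8] exhibited the opposite failure using fractal renewal processes, whose interevent intervals have tails proportional to $t^{-\alpha}$. The usual second-order signs of long memory appear once $\alpha<2$. Yet the excess entropy they calculated diverges only at $\alpha=1$, where it grows as $\log\log\ell$ in the prediction horizon $\ell$. They concluded that the two notions of memory come apart, and they left open whether the form of such a divergence identifies a mechanism.

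The exponent $\alpha=1$ does have a spectral meaning, though. Attach an independent fair bit to each interevent interval, and emit that bit throughout the interval. This adds at most $\log 2$ to the excess entropy. The new signal's autocorrelation at lag $n$ is the probability of seeing no event in $n$ steps. If $\alpha=1$ and the tail is cut off at $L$, this is $1-\log n/\log L+O(1/\log L)$ for $1\le n\le L$, which is the autocorrelation of $1/f$ noise. (Fractal renewal processes are a familiar source of such noise [9].) The band contains about $\log L$ octaves, and naming one of them takes about $\log\log L$ nats.

So, is the double logarithm a peculiarity of renewal processes, or must every bounded process with a $1/f$ spectrum pay it? And which processes pay the least?

We know of no earlier answer. Keshner observed that a linear model of $1/f$ noise uses about one state variable per decade [10], but this does not constrain nonlinear sources. Gaussian comparison bounds the entropy rate by second-order statistics [11], but gives no lower bound on excess entropy, which is a difference of entropies. The information in one delayed binary symbol [12] never exceeds $\log 2$. Finally, the ergodic examples with infinite excess entropy in Refs. [13, 14] were analyzed through their particular generators.

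Here, we prove a spectral lower bound on the excess entropy of every bounded stationary process, with no assumption about how it is generated. For binary $1/f$ noise we find the sharp leading coefficient, show that a critical renewal process attains it, and show that all asymptotically optimal processes share its coarse structure.

Section II fixes notation. Section III states and discusses the results, and Sec. IV returns to the question of mechanism. The appendices contain the proofs.

## II. Background

Let $(X_t)_{t\in\mathbb Z}$ be a real stationary process with mean $x$ and finite variance. Its finite-length excess entropy is
$$\mathbf E(\ell)=I[\ldots X_{-2}X_{-1};X_0\ldots X_{\ell-1}],$$
and $\mathbf E=\mathbf E(\infty)$. Information is measured in nats. Constants $C,c>0$ may change from line to line and are absolute unless we indicate otherwise.

The spectral measure $\sigma$ on $[-\pi,\pi]$ satisfies $\operatorname{Cov}(X_0,X_n)=\int e^{in\omega}d\sigma$. The *octave powers* are
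$$p_k=\sigma\{\pi2^{-k-1}<|\omega|\le\pi2^{-k}\},\qquad k\ge0 .$$
They are not normalized: they sum to the variance, less any atom of $\sigma$ at zero. With $m=\lfloor\log_2\ell\rfloor$, define the *octave entropy* and a companion statistic:
$$\mathbf O(\ell)=\sum_{k<m}p_k\log\frac1{p_k},\qquad W=\sum_{k\ge0}p_k\log(k+1).$$
We write $\mathbf O=\mathbf O(\infty)$. In effect, $W$ weights the power at a low frequency $\omega$ by $\log\log(1/|\omega|)$.

We call an autocorrelation function *completely monotone* if it is a mixture of exponential relaxations:
$$\rho(n)=\int(1-\lambda)^n\,\nu(d\lambda),\qquad n\ge0, \tag{1}$$
where $\nu$ is a probability measure on $(0,1]$. The spectral density of a single relaxation is comparable to the Lorentzian $\lambda/(\lambda^2+\omega^2)$, uniformly in $\lambda$.

The standard model of $1/f$ noise [15] takes
$$\nu_L(d\lambda)=\frac{d\lambda}{\lambda\log L},\qquad \frac1L\le\lambda\le1 .$$
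We denote its autocorrelation by $\rho_L$. Its spectral density is comparable to $1/[(|\omega|+1/L)\log L]$.

In a binary renewal process, the numbers of $0$s between successive $1$s are independent and identically distributed. As in Ref. [8], $w(n)$ is the probability that this number is at least $n$. All renewal processes constructed below have finite mean interevent count and are stationary.

## III. Memory Forced by a Power Spectrum

We begin with the general bound.

**Theorem 1.** *For every stationary process with values in $[0,1]$ and every $1\le\ell\le\infty$,*
$$\mathbf E(\ell)\ \ge\ \mathbf O(\ell)-C\log\big(2+\mathbf O(\ell)\big).$$
*When $\mathbf O=\infty$, this means that $\mathbf E=\infty$.*

Ergodicity is not needed. By the Data Processing Inequality, the theorem also applies to a process on any alphabet, using the spectrum of any numerical coding of its symbols in $[0,1]$.

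The proof, in Apps. A–C, rests on two facts. First, the past and the future can each estimate how the local mean changes with averaging scale, and their estimates nearly agree. Agreement in a band of power $p$ is worth about $\log(1/p)$ nats. Second, a bounded process cannot put that power into an event of probability much smaller than $p$.

Renewal processes show that the octave entropy is the right quantity.

**Theorem 2.** *Let $\rho$ have the form (1), and let $1/2\le x<1$. There is a binary renewal process with mean $x$ and autocorrelation exactly $\rho$ such that, for all $\ell$,*
$$\mathbf E(\ell)\le x^{-2}\,\mathbf O(\ell)+C .$$

The existence of this process goes back to Kaluza [16, 17]; the new content is the inequality. Taking $x$ near $1$ shows that the coefficient of $\mathbf O(\ell)$ in Theorem 1 cannot be increased.

Together, the theorems give an exact criterion. A completely monotone autocorrelation is realized by some bounded process of finite excess entropy if and only if its octave entropy is finite. If the renewal realization has infinite excess entropy, then so does every bounded realization.

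An integrable power-law spectrum has geometrically decaying octave powers, so its octave entropy is finite. This agrees with the finite excess entropy found in Ref. [8] for $1<\alpha<2$. The threshold lies much closer to $1/f$. Suppose that the spectral density near zero is comparable to
$$\frac1{|\omega|\,\log(1/|\omega|)\,[\log\log(1/|\omega|)]^{a}},\qquad a>1 .$$
Then $p_k\asymp1/(k\log^a k)$. Every bounded process with such a spectrum has $\mathbf E(\ell)\gtrsim(\log\log\ell)^{2-a}$ if $a<2$, and $\mathbf E(\ell)\gtrsim\log\log\log\ell$ if $a=2$. Theorem 2 supplies examples with exactly these orders, and with finite excess entropy when $a>2$.

Under a mild regularity condition we can find the sharp coefficient at each mean. Set $\Delta=\max(x,1-x)$.

**Theorem 3.** *(a) Let $X$ be stationary with values in $[0,1]$, mean $x$, and no spectral atom at zero. Suppose that $p_k\le\Lambda/(k+1)$ for all $k$, where $\Lambda\ge1$. Then*
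$$\mathbf E\ge \frac W\Delta-C\log(2+W)-C\log\Lambda ,$$
*and $\mathbf E=\infty$ if $W=\infty$.*

*(b) For every $\rho$ of the form (1) and every $0<x<1$, there is a mixing binary process with mean $x$, autocorrelation exactly $\rho$, and*
$$\mathbf E\le \frac W\Delta+C_x\log(2+W).$$

The condition on $p_k$ holds with $\Lambda=1$ whenever $p_k$ is nonincreasing. This includes every spectral density that is nowhere steeper than $1/f$. For $1/f$ noise itself we obtain the following.

**Theorem 4.** *Fix $0<x<1$. As $L\to\infty$, the infimum over stationary binary processes with mean $x$ and autocorrelation $\rho_L$ is*
$$\inf\mathbf E=\min(x,1-x)\log\log L+O(\log\log\log L).$$
*For $x\ge1/2$, the renewal process of Theorem 2 has $\mathbf E\le(1-x)\log\log L+C$. Its survival function satisfies*
$$w(n)\asymp\frac1{n\log L},\qquad1\le n\le L,$$
*with constants depending on $x$. For $x<1/2$, exchange the two symbols.*

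The optimizer is therefore a diluted fractal renewal process with $\alpha=1$. Most events are followed at once by another event, and the occasional silences have the critical tail. Only a silence has a time scale to pass from past to future. This is why fair binary $1/f$ noise can be produced with only $\frac12\log\log L$ nats.

Could a very different process do equally well? In a fractal renewal process, the interval covering a given time has length $n$ with probability proportional to $n^{-\alpha}$. So $\alpha=1$ means that the logarithm of this length is uniformly spread. The next theorem shows that optimality forces such a spread.

**Theorem 5.** *Fix $1/2\le x<1$. Consider any stationary binary processes with mean $x$, autocorrelation $\rho_L$, and*
$$\mathbf E\le(1-x+o(1))\log\log L\qquad(L\to\infty).$$
*After adjoining independent randomness, there are an event $G$ with $\Pr(G)\to1-x$, a random integer $\kappa$, and a deterministic integer $r=O((\log\log L)^3)$ with the following properties.*

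1. *On $G$, the symbol $X_0$ fills a fraction $1-o(1)$ of the window $[-2^\kappa,2^\kappa)$, but at most a fraction $1-x+o(1)$ of $[-2^{\kappa+r},2^{\kappa+r})$.*
2. *For fixed $0\le a<b\le1$,*
$$x(b-a)-o(1)\le\Pr\big(L^a\le2^\kappa\le L^b\,\big|\,G\big)\le\frac{b-a}x+o(1).$$

Since $2^r=L^{o(1)}$, the first property describes a nearly constant stretch that ends abruptly on the logarithmic scale. The second says that its logarithmic length is asymptotically uniform, to within a factor of two.

Finally, boundedness can be relaxed to a moment condition.

**Theorem 6.** *Let $2<q<\infty$ and $\theta=1-2/q$.*

*(a) Every stationary process with $\mathbb E|X_0|^q\le1$ satisfies*
$$\sum_{k<m}p_k\Big(\log\frac1{p_k}\Big)^{\theta}\le C_q\big(1+\mathbf E(\ell)\big)^{\theta}.$$

*(b) An autocorrelation of the form (1) is realized by a stationary process with finite $q$th moment and finite excess entropy if and only if its octave powers satisfy $\sum_kp_k|\log p_k|^\theta<\infty$.*

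For $\rho_L$ we have $p_k\le C/\log L$. Hence $1/f$ noise costs at least a constant multiple of $\log\log L$, for large $L$, whenever the ratio of its $L^q$ norm to its standard deviation stays bounded for some $q>2$.

## IV. Conclusion

The spectrum of a bounded process places a floor under its excess entropy. The relevant feature is how widely the power is spread over octaves. A fixed integrable power law has finite octave entropy, whatever its Hurst exponent, while $1/f$ noise spreads its power evenly over the whole band. The double logarithm that Marzen and Crutchfield found at $\alpha=1$ is thus the order of memory that every binary $1/f$ signal of fixed mean must have.

Their question about mechanism has a positive answer at this extreme. A binary process that produces $1/f$ noise with asymptotically least memory must contain nearly constant stretches with critical length statistics, in the sense of Theorem 5. We do not claim that successive stretches are independent.

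We have not determined whether the logarithmic corrections in Theorems 1, 3, and 4 are necessary. Nor have we found the sharp coefficient, at a fixed mean, for spectra that violate the regularity condition of Theorem 3.

## Appendix A: Octaves and Block Averages

Throughout the appendices the variance is at most $1$ unless stated otherwise. We assume that some $p_k$ is positive, since the lower bounds are otherwise trivial.

For a nonnegative sequence $a$ with sum at most $1$, write $h_m(a)=\sum_{k<m}a_k\log(1/a_k)$. Since $\log y\le y$, every positive sequence $d$ gives
$$h_m(a)\le\sum_{k<m}a_k\log\frac1{d_k}+\sum_{k<m}d_k. \tag{A1}$$

Call $a'$ a *blur* of $a$ if $a'_k=\sum_ia_iN(i,k)$, where $N$ is a stochastic matrix on the nonnegative integers with $N(i,k)\le C2^{-|i-k|}$.

**Lemma 1.** *Blurring changes $h_m(a)$ and $\sum_ka_k\log(k+1)$ by at most $C$, uniformly in $m\le\infty$. It preserves bounds of the form $a_k\le\Lambda$ or $a_k\le\Lambda/(k+1)$ up to a factor $C$.*

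*Proof.* Let $(S,S')$ equal $(i,k)$ with probability $a_iN(i,k)$, and $(-1,-1)$ with the remaining probability. The integer $\min(S,m)-\min(S',m)$ has bounded mean modulus, hence bounded entropy. So the entropies of $\min(S,m)$ and $\min(S',m)$ differ by at most $C$. They exceed $h_m(a)$ and $h_m(a')$, respectively, by at most $2/e$. The other claims follow from the bound on $N$ and from $k+1\le(i+1)(1+|i-k|)$. ∎

We will use the particular blur
$$b_k=\sum_i\frac{2^{-|i-k|}}{3-2^{-i}}\,p_i .$$

Let $A_k^+$ and $A_k^-$ be the averages of $X$ over $[0,2^k)$ and $[-2^k,0)$. Following a standard device in ergodic theory [18], we compare them with a dyadic martingale. Take fair bits $\xi_0,\xi_1,\ldots$, independent of each other and of $X$. Put $n_k=\sum_{i<k}\xi_i2^i$, and let $M_k$ be the average of $X$ over $[-n_k,2^k-n_k)$. Define
$$a_k=\mathbb E(M_k-M_{k+1})^2 .$$
This is half the Allan variance [19] at averaging time $2^k$.

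**Lemma 2.**

*(a) $(M_k)$ is a reverse martingale with $M_0=X_0$. The sequence $a$ is a blur of $p$, and $a_k\ge p_k/5$. If $\sigma\{0\}=0$, then $M_k\to x$ in $L^2$.*

*(b) $\mathbb E(M_k-A_k^\pm)^2\le Cb_k$.*

*(c) For finitely many constants $c_k$ and either sign,*
$$\mathbb E\Big(\sum_kc_k(A^\pm_k-A^\pm_{k+1})\Big)^2\le C\sum_kc_k^2b_k .$$

*Proof.* Let $\mathcal G_k$ be generated by the shifted process $(X_{t-n_k})_t$ and the bits $\xi_k,\xi_{k+1},\ldots$. These $\sigma$-fields decrease. By stationarity, each shifted process is independent of all the bits. Given $\mathcal G_{k+1}$, therefore, $M_k$ is the average over a uniformly chosen half of the block defining $M_{k+1}$. This is the martingale property.

Put $f_k(\omega)=|2^{-k}\sum_{0\le t<2^k}e^{it\omega}|^2$. Then $\operatorname{Var}M_k=\int f_k\,d\sigma\to\sigma\{0\}$, and $a_k=\int(f_k-f_{k+1})\,d\sigma$. The differences
$$f_k-f_{k+1}=f_k\sin^2(2^{k-1}\omega)$$
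are nonnegative and sum to $1$ for $\omega\ne0$. They are at most $C4^{-|i-k|}$ on octave $i$, and at least $2/\pi^2>1/5$ on octave $k$. This proves (a).

Now take an interval of length at least $2^k$ inside $[-2^{k+1},2^{k+1}]$. The transfer function of its average has modulus at most $\pi/(2^k|\omega|)$ and lies within $2^{k+1}|\omega|$ of $1$. So the difference of two such averages has a transfer function that vanishes at zero and is at most $C2^{-|i-k|}$ on octave $i$. Conditioning on the bits gives (b). Part (c) follows from
$$\Big(\sum_k|c_k|2^{-|i-k|}\Big)^2\le3\sum_kc_k^22^{-|i-k|}. \qquad ∎$$

## Appendix B: A Correlation Test Between Past and Future

Choose a spacing $r\ge1$ and an offset $k_0\in\{0,\ldots,r-1\}$. Let $k_j=k_0+jr$, keep only those $k_j<m$, and call the resulting set $\Gamma$. *Band* $j\ge1$ consists of the octaves $k_{j-1}\le k<k_j$. Define
$$Y_j=M_{k_j},\qquad D_j=Y_{j-1}-Y_j,\qquad P_j=\mathbb ED_j^2,\qquad B_j=\sum_{k=k_{j-1}}^{k_j}b_k .$$
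Then $P_j$ is the sum of $a_k$ over band $j$. Also, $B_j\le1$ and $\sum_jB_j\le2$.

For each integer $s\ge1$, let $J_s$ be any set of bands with $B_j\le e^{-s}$, and put
$$Q_s=\sum_{j\in J_s}D_j^2 .$$

**Lemma 3.** *For $0<\varepsilon\le1/2$ there is a random variable $Z\in\{0,1,\ldots,\infty\}$ such that*
$$(1-\varepsilon)\,\mathbb EZ\le\mathbf E(\ell)+C\log(1/\varepsilon) \tag{B1}$$
*and, for every $s$,*
$$\mathbb E[Q_s;Z<s]\le\frac{2\varepsilon^2}{s^2}+C\sum_{k\in\Gamma:\ b_k\le e^{-s}}b_k. \tag{B2}$$

*Proof.* Let $D_j^\pm=A^\pm_{k_{j-1}}-A^\pm_{k_j}$. The $D_j^-$ are functions of the past, and the $D_j^+$ are functions of the length-$\ell$ future. Set
$$T_s=\sum_{j\in J_s}D_j^+D_j^-,\qquad R_s=\sum_{j\in J_s}\big[(D_j^+-D_j)^2+(D_j^--D_j)^2\big].$$
These sums converge absolutely almost surely, because $\mathbb E(D_j^\pm)^2\le CB_j$ by Lemma 2(c). Define
$$Z=\sup\{s:T_s>\varepsilon^2s^{-2}\},$$
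with $Z=0$ if there is no such $s$.

Expanding $(D_j^++D_j^--D_j)^2\ge0$ and summing gives $Q_s\le2T_s+R_s$. On $\{Z<s\}$, therefore, $Q_s\le2\varepsilon^2s^{-2}+R_s$. Lemma 2(b) gives
$$\mathbb ER_s\le C\sum_{j\in J_s}(b_{k_{j-1}}+b_{k_j}).$$
Each $b_k$ here is at most $B_j\le e^{-s}$ and appears at most twice. This proves (B2).

Let $\mathbb E_\otimes$ denote expectation when past and future are drawn independently from their marginals. Condition on the past and apply Lemma 2(c), using Fatou's lemma if $J_s$ is infinite:
$$\mathbb E_\otimes T_s^2\le C\sum_{j\in J_s}B_j\,\mathbb E(D_j^-)^2\le C\sum_{j\in J_s}B_j^2\le Ce^{-s}.$$
Chebyshev's inequality then yields
$$\mathbb E_\otimes e^{(1-\varepsilon)Z}\le1+C\varepsilon^{-4}\sum_ss^4e^{-\varepsilon s}\le C\varepsilon^{-9}.$$

The Donsker–Varadhan inequality [20] states that $\mathbb E_Pf\le D(P\|P')+\log\mathbb E_{P'}e^f$ for probability measures $P,P'$ and bounded measurable $f$. Apply it to the joint and product laws with $f=(1-\varepsilon)\min(Z,n)$. Letting $n\to\infty$ proves (B1). ∎

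When $\mathbf O(\ell)<\infty$, we make the following *standard choice*:
$$\varepsilon=\frac1{2+\mathbf O(\ell)},\qquad r=\lceil\varepsilon^{-3}\rceil .$$
Lemma 1 gives $h_m(b)\le C/\varepsilon$. Averaging over the $r$ offsets, we can choose $k_0$ so that
$$\sum_{k\in\Gamma}b_k\log\frac1{b_k}\le C\varepsilon^2. \tag{B3}$$
Then (B2) gives $\sum_s\mathbb E[Q_s;Z<s]\le C\varepsilon^2$. Since
$$\min(1,Q_s/\varepsilon^2)\le1_{\{Z\ge s\}}+\varepsilon^{-2}Q_s1_{\{Z<s\}},$$
we conclude from (B1) that
$$(1-\varepsilon)\sum_s\mathbb E\min(1,Q_s/\varepsilon^2)\le\mathbf E(\ell)+C\log(1/\varepsilon). \tag{B4}$$

## Appendix C: Lower Bounds for Bounded Processes

Now let $X$ take values in $[0,1]$. The next lemma converts power into probability. Its second part uses the special-function method for martingale inequalities, due to Burkholder; see Ref. [21].

**Lemma 4.** *Let $J$ be a set of bands, $Q=\sum_{j\in J}D_j^2$, and $0<\varepsilon\le1/2$.*

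*(a) $\mathbb EQ\le(1+\varepsilon^2)\,\mathbb E\min(1,Q/\varepsilon^2)$.*

*(b) If $m=\infty$, $\sigma\{0\}=0$, and $J=\{j:j>j_0\}$ for some $j_0\ge0$, then*
$$(1-\varepsilon/2)\,\mathbb EQ\le(\Delta+\varepsilon/2)\,\mathbb E\min(1,Q/\varepsilon^2).$$

*Proof.* Run the martingale from coarse scales to fine ones. Let $\tau$ be the largest $j\in J$ with
$$\sum_{i\in J,\ i\ge j}D_i^2>\varepsilon^2,$$
and set $\tau=0$ if there is none. Since $Q<\infty$ almost surely, $\tau$ is finite. Let $G=\{\tau\ge1\}=\{Q>\varepsilon^2\}$. For $j\ge1$, the event $\{\tau=j\}$ is determined by $Y_{j-1},Y_j,\ldots$.

(a) The terms of $Q$ with $j>\tau$ sum to at most $\min(Q,\varepsilon^2)$. By orthogonality of martingale differences, the remaining terms have expectation at most
$$\mathbb E\sum_{1\le j\le\tau}D_j^2=\mathbb E[(Y_0-Y_\tau)^2;G]\le\Pr(G).$$
Adding the two bounds proves (a).

(b) Renumber so that $j_0=0$. Define
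$$U(z)=\max_{-x\le u\le1-x}\big[u(z-x)-\varepsilon u^2/2\big].$$
The maximizer $u(z)=U'(z)$ is $(z-x)/\varepsilon$, clipped to $[-x,1-x]$. We have $U(x)=0$. Trying $u=z-x$ shows that $U(z)\ge(1-\varepsilon/2)(z-x)^2$ on $[0,1]$. Put
$$\begin{aligned}\beta(z,y)&=U(z)-U(y)-u(y)(z-y)\\&=U(z)-u(y)(z-x)+\varepsilon u(y)^2/2 .\end{aligned} \tag{C1}$$

Since $u$ is $\varepsilon^{-1}$-Lipschitz, $0\le\beta(z,y)\le(z-y)^2/(2\varepsilon)$. The last expression in (C1) is separately convex in $z\in[0,1]$ and in $u(y)\in[-x,1-x]$. Its four corner values are
$$0,\qquad0,\qquad x+\tfrac\varepsilon2(1-2x),\qquad1-x+\tfrac\varepsilon2(2x-1).$$
Hence $\beta\le\Delta$ on $[0,1]^2$.

Because $Y_j\to x$ in $L^2$, we have $\mathbb EQ=\mathbb E(Y_0-x)^2$ and
$$\mathbb EU(Y_0)=\mathbb E\sum_{j\ge1}\beta(Y_{j-1},Y_j).$$
On $G$, the sum over $j\le\tau$ differs from $\beta(Y_0,Y_\tau)$ by $\sum_{1\le j<\tau}(u(Y_\tau)-u(Y_j))D_j$. This is a martingale transform with bounded predictable coefficients, so it has mean zero. Therefore
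$$(1-\varepsilon/2)\,\mathbb EQ\le\frac{\mathbb E\min(Q,\varepsilon^2)}{2\varepsilon}+\mathbb E[\beta(Y_0,Y_\tau);G]. \tag{C2}$$
Using $\beta\le\Delta$ proves (b). ∎

**Proof of Theorem 1.** Let $\ell<\infty$, make the standard choice, and take $J_s=\{j:B_j\le e^{-s}\}$. Then
$$\sum_s\mathbb EQ_s=\sum_jP_j\lfloor\log(1/B_j)\rfloor .$$
Define a comparison sequence by
$$d_k=\begin{cases}B_j/r&k\text{ in band }j,\\1/(2r)&k<m\text{ in no band.}\end{cases} \tag{C3}$$
At most $2r$ octaves below $m$ lie in no band, so $\sum_{k<m}d_k\le3$. By (A1),
$$h_m(a)\le\sum_jP_j\log(1/B_j)+\log(2r)+3 .$$
Since $a$ is a blur of $p$, it follows that $\sum_s\mathbb EQ_s\ge\mathbf O(\ell)-C\log(1/\varepsilon)$. Lemma 4(a) and (B4) now give
$$\mathbf E(\ell)\ge\frac{1-\varepsilon}{1+\varepsilon^2}\,\mathbf O(\ell)-C\log(1/\varepsilon).$$
As $\varepsilon\mathbf O(\ell)\le1$, this is the claim. The case $\ell=\infty$ follows by taking limits. ∎

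**Proof of Theorem 3(a).** The hypothesis gives $\mathbf O\ge W-\log\Lambda$. Inequality (A1) with $d_k=(k+1)^{-2}$ gives $\mathbf O\le2W+2$. If $W=\infty$, Theorem 1 applies. Otherwise, make the standard choice with $\ell=\infty$.

By Lemma 1, $B_j\le C_1\Lambda r/(k_{j-1}+1)$ for an absolute $C_1\ge1$. So we may take
$$J_s=\{j:k_{j-1}+1\ge C_1\Lambda re^s\},$$
which has the form required by Lemma 4(b). We have $k+1\le r(k_{j-1}+1)$ in band $j$, and $k+1\le r$ for $k<k_0$. Hence
$$\sum_s\mathbb EQ_s\ge\sum_ka_k\log(k+1)-C\log(2\Lambda r)\ge W-C\log(2\Lambda r).$$
Lemma 4(b) and (B4) give
$$\mathbf E\ge(1-C\varepsilon)\frac W\Delta-C\log(\Lambda/\varepsilon).$$
Finally, $\varepsilon W\le1+\log\Lambda$ and $1/\varepsilon\le2W+4$. ∎

## Appendix D: Renewal Processes with Prescribed Autocorrelation

Let $\rho$ have the form (1), and let $1/2\le x<1$. For $\lambda>0$ put $K(\lambda)=\max(0,\lfloor\log_2(1/\lambda)\rfloor)$, and write $\nu_k=\nu\{K=k\}$. A relaxation of rate $\lambda$ puts a fraction comparable to $2^{-|k-K(\lambda)|}$ of its power in octave $k$. Thus, for a binary process with mean $x$ and autocorrelation $\rho$,
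$$p\text{ is a blur of }\big(x(1-x)\nu_k\big)_k. \tag{D1}$$

**The process.** We recall a proof of Kaluza's result [16, 17] in the form we need. The numbers $v_n=x+(1-x)\rho(n)$ are the moments of a probability measure on $[0,1]$. On its $L^2$ space, let $T$ be multiplication by the coordinate. Let $T'$ be the compression of $T$ to the orthogonal complement of the constants, and let $f=T1-v_1$.

For $V(t)=\sum_nv_nt^n=\langle1,(1-tT)^{-1}1\rangle$, the Schur complement formula gives
$$1-\frac1{V(t)}=v_1t+t^2\langle f,(1-tT')^{-1}f\rangle .$$
Since $0\le T'\le1$, the coefficients on the right are nonnegative. They sum to $1$ because $V(t)\to\infty$ as $t\uparrow1$. In particular, the spectral measure of $f$ has no atom at $1$. So the coefficient of $t^n$, for $n\ge2$, can be written as $\int\lambda(1-\lambda)^{n-2}\eta(d\lambda)$, where $\eta$ is a measure on $(0,1]$ of mass $1-v_1$.

These coefficients are the return-time probabilities of the following Markov chain.

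- A hub state emits $1$. It stays put with probability $v_1$ and otherwise moves to a state $\lambda$ according to $\eta$.
- State $\lambda$ emits $0$. It returns to the hub with probability $\lambda$ and otherwise stays put.

The $n$-step hub-to-hub probability is $v_n$, which tends to $x$. The stationary law therefore gives mass $x$ to the hub. On the other states it is $\gamma(d\lambda)=x\,\eta(d\lambda)/\lambda$, of mass $1-x$. The output is a renewal process with covariance $xv_n-x^2=x(1-x)\rho(n)$.

**Proof of Theorem 2.** Write $\gamma_k=\gamma\{K=k\}$. We first show that
$$\mathbf E(\ell)\le h_m(\gamma)+C. \tag{D2}$$
By the Markov property, $\mathbf E(\ell)$ is at most the information between the state at time $0$ and the length-$\ell$ future. Reveal whether the state is the hub and, if it is not, reveal $\min(K(\lambda),m)$. This has entropy at most $h_m(\gamma)+2/e$.

The future then depends on $\lambda$ only through $\min(N,\ell)$, where $N$ is the geometric return time. For any discrete channel, the mutual information is at most $\log\sum_n\sup_\lambda\Pr(n|\lambda)$. Within one octave of rates this sum is at most $2$. If $K(\lambda)\ge m$, then $\lambda<2/\ell$ and the sum is at most $3$. This proves (D2).

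Next we compare $\gamma$ with the spectrum. Put $\zeta=(1-t)/t$ and
$$y(\zeta)=(1-t)V(t)=x+(1-x)\int\frac\zeta{\zeta+\lambda}\,d\nu\ \in[x,1].$$
The tail probabilities of the hub's return time have generating function $1/[(1-t)V(t)]$. That is,
$$\frac1{y(\zeta)}=1+\frac1x\int\frac\lambda{\zeta+\lambda}\,d\gamma .$$
Differentiating gives the exact identity
$$\int\frac{\lambda\,d\gamma}{(\zeta+\lambda)^2}=\frac{x(1-x)}{y(\zeta)^2}\int\frac{\lambda\,d\nu}{(\zeta+\lambda)^2}. \tag{D3}$$

The kernel $\lambda/(\zeta+\lambda)^2$ is a probability density in $\zeta>0$. It gives mass at most $C2^{-|k-K(\lambda)|}$ to $\{K(\zeta)=k\}$. Integrating (D3) over this set, we obtain blurs $\tilde\gamma$ of $(\gamma_k)$ and $\tilde p$ of $(x(1-x)\nu_k)$ with
$$\tilde\gamma_k\le x^{-2}\tilde p_k. \tag{D4}$$
Inequality (A1) with $d=\tilde p$ gives $h_m(\tilde\gamma)\le x^{-2}h_m(\tilde p)+1$. Lemma 1, (D1), and (D2) finish the proof. ∎

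We also record a sharper special case. Suppose that $\nu$ is supported on $\{K\le n\}$. Then $\tilde\gamma$ has mass $1-x$, and (D4) gives $\tilde\gamma_k\le C2^{n-k}$ for $k>n$. By Lemma 1 and (D2),
$$\mathbf E\le(1-x)\log(n+1)+C. \tag{D5}$$

**Proof of Theorem 3(b).** Exchanging symbols if necessary, assume $x\ge1/2$. Split the rates into groups $g=0,1,\ldots$ according to $2^g\le K(\lambda)+1<2^{g+1}$. Let $\varphi_g$ be the $\nu$-mass of group $g$, and discard groups of mass zero.

Put $\delta_g=2^{-2^{g+1}}$. Rates in group $g$ exceed $2\delta_g$, so the equation
$$(1-\lambda')(1-\delta_g)=1-\lambda$$
defines a rate $\lambda'\in(\delta_g,1]$. Let $\rho_g$ be the autocorrelation (1) built from the law of $\lambda'$ conditional on group $g$. By (D5), its renewal process of mean $x$ has excess entropy $\mathbf E_g\le(1-x)g\log2+C$.

Now concatenate independent epochs. In each epoch, choose $g$ with probability proportional to $\varphi_g\delta_g$. Then run a fresh stationary copy of the $g$th renewal process for an independent geometric time of mean $1/\delta_g$. The epoch lengths are aperiodic with finite mean, so the stationary version of this process is mixing. At time $0$ it is in group $g$ with probability $\varphi_g$. All groups have mean $x$, so its autocorrelation is
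$$\sum_g\varphi_g(1-\delta_g)^n\rho_g(n)=\rho(n).$$

Given the current group, three objects are independent: the current renewal sequence, the epoch's age together with all earlier epochs, and its remaining duration together with all later epochs. Hence
$$\mathbf E\le H[g]+\sum_g\varphi_g\mathbf E_g .$$
By (D1) and Lemma 1,
$$x(1-x)\sum_g\varphi_g\,g\log2\le W+C .$$
So the sum over groups contributes at most $W/x+C$. Also, $H[g]\le1+\log(1+\sum_gg\varphi_g)\le C_x\log(2+W)$. ∎

## Appendix E: Binary 1/f Noise

Assume $x\ge1/2$. Under $\nu_L$, the variable $\log_2(1/\lambda)$ is uniform on $[0,\log_2L]$. By (D1) and Lemma 1, both $W$ and $\mathbf O$ equal $x(1-x)\log\log L+O(1)$. Also,
$$p_k\le\frac C{k+1},\qquad p_k,\ a_k,\ b_k\le\frac C{\log L}.$$

**Proof of Theorem 4.** Theorem 3(a) gives the lower bound. Inequality (D5) with $n=\lfloor\log_2L\rfloor$ gives the upper bound.

For the survival function, let constants depend on $x$. For $n\ge1$,
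$$w(n)=\frac1x\int\lambda(1-\lambda)^{n-1}d\gamma .$$
By (D3), the integral $\int\zeta\lambda(\zeta+\lambda)^{-2}d\gamma$ is at most $C/\log L$ for all $\zeta>0$, and at least $c/\log L$ for $1/L\le\zeta\le1$. The first bound gives $\gamma_k\le C/\log L$. Summing over octaves yields $w(n)\le C/(n\log L)$.

The bound on $\gamma_k$ also shows that, for a large constant $C_1$, rates outside $[\zeta/C_1,C_1\zeta]$ contribute at most $c/(2\log L)$ to the integral. So this interval has $\gamma$-mass at least $c'/\log L$ when $1/L\le\zeta\le1$. Taking $\zeta=1/n$ gives the lower bound on $w(n)$ for $2C_1\le n\le L$. Smaller $n$ follow because $w$ is nonincreasing. ∎

**Proof of Theorem 5.** Make the standard choice with $\ell=\infty$. Then $\varepsilon\to0$, $r=O((\log\log L)^3)$, and $B_j\le Cr/\log L$ for every $j$. So we may let $J_s$ contain all bands for $s\le\log(\log L/(Cr))$, and no bands thereafter. With $Q=\sum_jD_j^2$, inequality (B4) and the hypothesis give
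$$\mathbb E\min(1,Q/\varepsilon^2)\le1-x+o(1).$$
Take $\tau$ and $G$ from Lemma 4, so that $\Pr(G)\le1-x+o(1)$.

We have $\mathbb E(X_0-Y_0)^2=\sum_{k<k_0}a_k\to0$, and hence $\mathbb EQ\to x(1-x)$. Since $\beta\le x$, inequality (C2) must be asymptotically tight. Also, $\beta$ is $1$-Lipschitz in its first argument. Therefore
$$\Pr(G)\to1-x,\qquad\mathbb E[x-\beta(X_0,Y_\tau);G]\to0. \tag{E1}$$

Formula (C1) gives
$$\beta(0,y)=x\,(x+u(y))+O(\varepsilon),\qquad\beta(1,y)=(1-x)(1-x-u(y))+O(\varepsilon).$$
Thus $\beta(X_0,Y_\tau)$ is bounded away from $x$ in each of three cases:

- $X_0=0$ and $Y_\tau<x$;
- $X_0=1$ and $Y_\tau\ge x$;
- $X_0=1$ and $x>1/2$.

By (E1), these cases have vanishing probability within $G$. Outside them,
$$X_0=1_{\{Y_\tau<x\}}\qquad\text{and}\qquad|Y_\tau-X_0|\ge x. \tag{E2}$$

The indicator in (E2) is known when the martingale stops. At that moment the conditional expectation of $X_0$ is $Y_{\tau-1}$. Conditional Jensen's inequality therefore gives
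$$\mathbb E\big[\,|Y_{\tau-1}-X_0|\,;G\big]\to0. \tag{E3}$$
Moreover, Lemma 2(b) and (B3) give $\mathbb E\sum_j(Y_j-A^\pm_{k_j})^2\to0$. Set $\kappa=k_{\tau-1}$ on $G$. Then (E2) and (E3) give property 1, after removing from $G$ an event of vanishing probability.

For property 2, keep the original $G$ and note that almost all the power lies in the single increment $D_\tau$:
$$\mathbb E\sum_{j\ne\tau}D_j^2\le\varepsilon^2+\mathbb E[(Y_0-Y_{\tau-1})^2;G]\to0 .$$
On $G$, outside an event of vanishing probability, (E2) and (E3) give $x^2-o(1)\le D_\tau^2\le1$. Consequently, for any deterministic set $J$ of bands,
$$x^2\Pr(\tau\in J)-o(1)\le\sum_{j\in J}P_j\le\Pr(\tau\in J)+o(1).$$
Take $J=\{j:L^a\le2^{k_{j-1}}\le L^b\}$. The sequence $(a_k)$ is obtained from $(x(1-x)\nu_k)$ by two blurs, and $r=o(\log L)$. Hence $\sum_{j\in J}P_j\to x(1-x)(b-a)$. Dividing by $\Pr(G)$ proves property 2. ∎

## Appendix F: Unbounded Processes

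**Proof of Theorem 6(a).** It suffices to treat finite $\ell$. Call the left side $\mathbf O_\theta$. Apply Lemma 3 with $\varepsilon=1/2$ and $J_s=\{j:B_j\le e^{-s}\}$, leaving $r$ and $k_0$ to be chosen. Let $Q=\sum_jD_j^2$. Split $\mathbb EQ_s$ according to whether $Z\ge s$, multiply by $s^\theta-(s-1)^\theta$, and sum over $s$. By (B2),
$$\sum_jP_j\lfloor\log(1/B_j)\rfloor^\theta\le\mathbb E[QZ^\theta]+C+C\sum_{k\in\Gamma}b_k\Big(\log\frac1{b_k}\Big)^\theta. \tag{F1}$$

Burkholder's inequality [22] states that, for $1<q<\infty$, martingale differences satisfy $\|(\sum_jD_j^2)^{1/2}\|_q\le C_q\|\sum_jD_j\|_q$. Thus $\|Q\|_{q/2}\le C_q$. Hölder's inequality and (B1) give
$$\mathbb E[QZ^\theta]\le\|Q\|_{q/2}(\mathbb EZ)^\theta\le C_q(1+\mathbf E(\ell))^\theta .$$

With $d_k$ as in (C3), we have $(\log(1/p_k))^\theta\le(\log(1/d_k))^\theta+1+d_k/p_k$. Since $p_k\le5a_k$, it follows that $\mathbf O_\theta$ is at most five times the left side of (F1), plus $C\log(2r)$.

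For the last term in (F1), we claim that
$$\sum_{k<m}b_k\Big(\log\frac1{b_k}\Big)^\theta\le\mathbf O_\theta+C .$$
Indeed, $\log(1/b_k)\le\log(1/p_i)+|i-k|+2$ for every $i$. So the mass that $b$ receives from octaves $i<m$ contributes at most $\mathbf O_\theta+C$. The mass $b'_k$ received from octaves $i\ge m$ is at most $\min(b_k,C2^{k-m})$. It contributes at most $\sum_{k<m}b'_k(\log(1/b'_k))^\theta\le C$.

Choosing the best offset now gives
$$\mathbf O_\theta\le C_q(1+\mathbf E(\ell))^\theta+C\log(2r)+C\,\mathbf O_\theta/r .$$
Take $r$ to be a sufficiently large constant. ∎

**Proof of Theorem 6(b).** Necessity follows from (a) after rescaling the process.

For sufficiency, normalize the variance to $1$, so that $p_k\ge c\nu_k$. Put $z_k=\log(e/\nu_k)$ whenever $\nu_k>0$. The function $t(\log(e/t))^\theta$ increases on $[0,1]$, so the hypothesis gives $\sum_k\nu_kz_k^\theta<\infty$. Let
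$$\gamma(d\lambda)=c_0\,z_{K(\lambda)}^{-2/q}\,\nu(d\lambda),$$
where $c_0$ makes $\gamma$ a probability measure.

Consider a Markov chain whose state is a rate $\lambda$ and a sign, and which emits $\pm c_0^{-1/2}z_{K(\lambda)}^{1/q}$. With probability $1-\lambda$ it keeps its state. Otherwise it draws a fresh fair sign and a rate from the law proportional to $\lambda\gamma(d\lambda)$. Its stationary rate law is $\gamma$, and its covariance is exactly $\rho$. Furthermore,
$$\mathbb E|X_0|^q=c_0^{1-q/2}\sum_k\nu_kz_k^\theta<\infty .$$
Reveal $K(\lambda)$ and the sign, and argue as for (D2). This gives
$$\mathbf E\le H[K]+2\log2\le\sum_k\gamma_k\log\frac1{\nu_k}+2\log2\le c_0\sum_k\nu_kz_k^\theta+2\log2<\infty. \qquad ∎$$
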